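\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\g}{\mathsf{g}}

\begin{document}

\title{A Constant-Factor Characterization\\ of the Mean List Size of Linear Code Ensembles\\ over the Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The union bound on maximum likelihood erasure decoding depends on a linear code ensemble only through its mean list size, the average number of codewords compatible with the channel output after $e$ erasures. The sequences that occur as mean list sizes are characterized, at every block length, up to a factor depending only on the field order. They are the upper envelopes of rescaled mean list sizes of trivial codes. This gives a necessary and sufficient condition on the function $\g$ from which the error exponent bound of Paolini and Liva is computed. The condition describes the negative part of $\g$ for general ensembles. It describes all of $\g$ for ensembles whose weight spectral shape is negative at zero and that consist of a linear random precoder and an inner encoder of sublinear minimum distance, as fixed-rate Raptor codes do. Two applications follow: a sharp two-parameter lower estimate of the bound for the latter ensembles, and a description of all smooth concave rising branches of spectral shapes that start at zero.
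\end{abstract}

\section{Introduction}

This paper studies which functions can enter the weight-spectrum bound on the maximum likelihood (ML) error exponent of linear codes over the erasure channel. Building on the union bound of \cite{Di,Liva} and on the analysis of low-density parity-check ensembles in \cite{Burshtein}, Paolini and Liva \cite{PL} transformed the weight spectral shape $G(\omega)$ of an ensemble into a function $\g(\delta)$ of the fraction of erased symbols. Their lower bounds on the error exponent and on the ML threshold are both computed from $\g$. For continuous $G$, they proved that the positive part of $\g$ is continuous, non-increasing, and zero beyond the capacity limit. We ask the inverse question: what else does linearity force on $\g$, and which functions are attained? At finite length the question concerns the mean list size $B_e$ after $e$ erasures, which is a normalized binomial moment of the weight distribution.

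Several necessary conditions are known. Delsarte's inequalities \cite{Delsarte} hold for all codes, and were used in \cite{AB} to bound binomial moments. The hierarchy of \cite{CJJ} strengthens them for linear codes in order to bound the code size. The inequalities of \cite{Samorodnitsky} bound the weight enumerator in terms of the conditional entropy on an erasure channel. Closest to our question is a consequence of the correlation inequalities for ferromagnets \cite{Griffiths,KS,FKG}: the logarithm of the weight enumerator of a $q$-ary linear code, evaluated at $z\in(0,1]$, is convex in $\log(1+(q-1)z)$. Asymptotically this constrains only the concave envelope of the spectrum. The function $\g$ sees more than the envelope, because it refers to a fixed number of erasures, and fixing that number destroys the positive correlations. To our knowledge, no condition on $B_e$ or on $\g$ has been shown to be both necessary and sufficient.

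We give such a condition. Up to a factor $q^6$, the mean list size of any linear code ensemble is an upper envelope of multiples of the mean list sizes of the trivial codes $\F_q^t\times\{0\}^{n-t}$. Conversely, every such envelope, normalized at $e=0$, is attained up to a factor $8$ by random codes with a staircase parity-check matrix. In the limit, the condition says that an explicit function of $\delta$ and $\g'(\delta)$ is non-decreasing and lies in $[0,1]$. It excludes spectra that satisfy both Delsarte's inequalities and the asymptotic convexity above. It characterizes the negative part of $\g$ for general ensembles, and the whole of $\g$ for linearly precoded ensembles with $G(0)<0$ and sublinear inner distance. The positive part of $\g$ for general ensembles is not characterized here (see Remark~\ref{rem:positive}).

\section{Preliminaries}

A code is a linear subspace of $\F_q^n$, and an ensemble is a probability distribution on codes. The expected number of codewords of weight $w$ is $\A_w$. Logarithms are binary, $H_b$ is the binary entropy function, and $\KL(u,v)$ is the divergence between Bernoulli distributions with parameters $u$ and $v$. We write $[t]=\{1,\dots,t\}$ and use the estimates
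\begin{equation}\label{eq:binom}
\frac{2^{nH_b(k/n)}}{n+1}\le\binom nk\le 2^{nH_b(k/n)}.
\end{equation}

A sequence of ensembles has \emph{spectral shape} $G$ if $G:[0,1]\to\mathbb R$ is continuous and $\frac1n\log\A_w-G(w/n)\to0$ uniformly in $1\le w\le n$. Following \cite{PL}, set
\begin{equation}\label{eq:g}
\g(\delta)=\min_{0\le\omega\le\delta}\Big[H_b(\omega)-\delta H_b\Big(\frac\omega\delta\Big)-G(\omega)\Big],
\end{equation}
with $\g(0)=-G(0)$, and let $\g^{\pm}=\max\{0,\pm\g\}$. It is proved in \cite{PL} that the ML error exponent at erasure probability $\epsilon$ is at least
\begin{equation}\label{eq:EG}
E_G(\epsilon)=\inf_{\delta\in(0,1]}\big[\KL(\delta,\epsilon)+\g^+(\delta)\big].
\end{equation}
If $G(0)<0$, this is positive for all $\epsilon$ below the smallest zero $\delta^*$ of $\g$.

For $S\subseteq[n]$, let $\nu(S)$ be the dimension of the subcode supported in $S$. When $S$ is erased, exactly $q^{\nu(S)}$ codewords agree with the channel output. The \emph{mean list size} is
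\begin{equation}\label{eq:B}
B_e=\binom ne^{-1}\sum_{|S|=e}\E\,q^{\nu(S)}=\sum_{w=0}^e\A_w\frac{\binom ew}{\binom nw}.
\end{equation}
The union bound of \cite{Di,Liva} on the failure probability given $e$ erasures is $\min\{1,(B_e-1)/(q-1)\}$. One more erasure raises $\nu$ by $0$ or $1$, so
\begin{equation}\label{eq:lip}
B_e\le B_{e+1}\le qB_e .
\end{equation}
If there is a spectral shape, then \eqref{eq:binom} gives, for $e\ge1$ and $e/n\to\delta$,
\begin{equation}\label{eq:Bg}
\frac1n\log\sum_{w=1}^e\A_w\frac{\binom ew}{\binom nw}\to-\g(\delta).
\end{equation}
Hence $\frac1n\log B_{\lfloor\delta n\rfloor}\to\g^-(\delta)$.

For $0\le t\le n$, let $K_t(e)$ be the mean list size of the trivial code $\F_q^t\times\{0\}^{n-t}$, for which $\nu(S)=|S\cap[t]|$. Thus $\binom neK_t(e)$ is the coefficient of $x^e$ in $(1+qx)^t(1+x)^{n-t}$.

\begin{lemma}\label{lem:ratio}
The ratio $K_{t+1}(e)/K_t(e)$ lies in $[1,q]$ and is non-decreasing in $e$.
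\end{lemma}
\begin{IEEEproof}
The ratio is $(p_e+qp_{e-1})/(p_e+p_{e-1})$, where the $p_e$ are the coefficients of $(1+qx)^t(1+x)^{n-t-1}$. This polynomial has only real roots, so its coefficients are log-concave.
\end{IEEEproof}

The growth rate of $K_t$ is described by the functions
\begin{align}
\phi_\lambda(\delta)&=\min_{0\le\epsilon\le1}\big[\lambda\log(1+(q-1)\epsilon)+\KL(\delta,\epsilon)\big],\label{eq:phi}\\
\ell(\delta,s)&=\frac{(1-\delta)(2^s-1)+q\delta(1-2^{-s})}{q-1}.\label{eq:ell}
\end{align}
The first is continuous in $(\lambda,\delta)\in[0,1]^2$, with $\phi_\lambda(0)=0$ and $\phi_\lambda(1)=\lambda\log q$. The second is strictly increasing in $s$ and maps $[0,\log q]$ onto $[0,1]$.

\begin{lemma}\label{lem:phi}
For $0<\delta<1$, the minimum in \eqref{eq:phi} is attained at the unique solution $\epsilon=\epsilon_\lambda(\delta)$ of
\begin{equation}\label{eq:eps}
\delta=(1-\lambda)\epsilon+\lambda\frac{q\epsilon}{1+(q-1)\epsilon},
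\end{equation}
and with this $\epsilon$ we have
\begin{equation}\label{eq:dphi}
\phi_\lambda'(\delta)=\log\frac{\delta(1-\epsilon)}{\epsilon(1-\delta)},\qquad \ell(\delta,\phi_\lambda'(\delta))=\lambda.
\end{equation}
Moreover, $|\log K_t(e)-n\phi_{t/n}(e/n)|\le\log(n+1)$ for all $t$ and $e$.
\end{lemma}
\begin{IEEEproof}
Put $x=\epsilon/(1-\epsilon)$. The derivative of the bracket in \eqref{eq:phi} with respect to $\log x$ is the right side of \eqref{eq:eps} minus $\delta$, and it increases with $x$. This identifies the minimizer and gives the first formula in \eqref{eq:dphi}. Solving \eqref{eq:eps} for $\lambda$ gives $(q-1)\lambda=(\delta/x-1+\delta)(1+qx)$, which is the second.

The last claim is clear for $e\in\{0,n\}$. Otherwise take $\epsilon=\epsilon_{t/n}(e/n)$. Let $X$ be a sum of independent Bernoulli variables, $t$ of them with mean $q\epsilon/(1+(q-1)\epsilon)$ and $n-t$ with mean $\epsilon$. Then $\E X=e$ and
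\[
\Pr\{X=e\}=\binom ne\frac{\epsilon^e(1-\epsilon)^{n-e}K_t(e)}{(1+(q-1)\epsilon)^t}.
\]
When a sum of independent Bernoulli variables has an integer mean, that mean is its most likely value \cite{Darroch}. The probability therefore lies in $[1/(n+1),1]$, and \eqref{eq:binom} completes the proof.
\end{IEEEproof}

Two kinds of ensembles will be used. The first is a random version of the nested matroids of \cite{Crapo}.

\begin{definition}
Let $m_1\le\dots\le m_n$ belong to $\{0,1,\dots,\infty\}$. In the \emph{staircase ensemble}, symbols with $m_j=\infty$ are fixed to zero. For every other $j$, column $j$ of the parity-check matrix has independent uniform entries in its first $m_j$ rows and zeros below.
\end{definition}

A word whose last nonzero symbol is in position $j$ is a codeword with probability $q^{-m_j}$. Hence, for $w\ge1$,
\begin{align}
\A_w&=(q-1)^w\sum_{j=w}^n\binom{j-1}{w-1}q^{-m_j},\label{eq:stairA}\\
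B_e&=1+\sum_{j=1}^nq^{-m_j}\big[K_j(e)-K_{j-1}(e)\big].\label{eq:stairB}
\end{align}

\begin{definition}\label{def:pre}
Let $\Gamma:\F_q^h\to\F_q^n$ be a random linear map, where $h=O(n)$ may also be random. Assume that, for some $w_n=o(n)$, the image of $\Gamma$ contains a nonzero word of weight at most $w_n$, except with a probability that decays faster than every exponential in $n$. A \emph{precoded ensemble} is obtained by imposing $m=m(n)$ independent uniform parity checks on the input of $\Gamma$. As in \cite{Lazaro}, $\A_w$ is the expected number of inputs that satisfy the checks and are mapped to weight $w$.
\end{definition}

Fixed-rate Raptor codes with linear random precoders \cite{Lazaro} are of this kind. There $h=\Theta(n)$, and each output symbol combines between $1$ and $d$ random inputs, with $d$ fixed. If no input is used between $1$ and $\sqrt n$ times, then at most $d\sqrt n$ inputs are used at all. This has probability at most $2^h(d\sqrt n/h)^n$.

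\section{Main Results}

Theorem~\ref{thm:finite} characterizes mean list sizes at a fixed block length. Theorem~\ref{thm:limit} passes to the limit and describes the function $\g$.

Call $(M_e)_{e=0}^n$ an \emph{envelope} if there are nonnegative integers $a_0,\dots,a_n$, with $a_0=0$, such that
\begin{equation}\label{eq:M}
M_e=\max_{0\le t\le n}q^{-a_t}K_t(e),\qquad 0\le e\le n.
\end{equation}

\begin{thm}\label{thm:finite}
The following hold for every $n$ and $q$.
\begin{enumerate}
\item[(a)] For every ensemble, and in particular for every single code, there is an envelope with $M_e\le B_e\le q^6M_e$ for all $e$.
\item[(b)] For every envelope there is a staircase ensemble with $M_e/2\le B_e\le8M_e$ for all $e$. There is also a single code with $M_e/2\le B_e\le8(n+1)M_e$ for all $e$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
We attach to each $e$ an effective length $\tau_e$, which equals $t$ for the trivial code of dimension $t$. We then show that $\tau_e$ is non-decreasing up to an additive constant, and deduce that a multiple of some $K_t$ nearly touches $B$ from below at any given point. These steps make up the first three parts, in which the codes may carry arbitrary positive weights in place of probabilities. The fourth part proves (b).

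\subsubsection{A quadratic inequality}
For a sequence $u_0,\dots,u_n$ define
\[
(\T u)_e=\frac{(n-e)(u_{e+1}-u_e)+qe(u_e-u_{e-1})}{q-1},
\]
where the undefined terms have coefficient zero. Let $\tau_e=(\T B)_e/B_e$.

Fix a code, and write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$. Let $Y_i(S)=\nu(S+i)-\nu(S-i)$. This is $1$ if some codeword supported in $S+i$ is nonzero at $i$, and $0$ otherwise. So each $Y_i$, and also $Z=\sum_iY_i$, is non-decreasing in $S$. For a set function $\Phi$ put
\begin{align*}
(T\Phi)(S)={}&\frac1{q-1}\sum_{i\notin S}\big[\Phi(S+i)-\Phi(S)\big]\\
&+\frac q{q-1}\sum_{i\in S}\big[\Phi(S)-\Phi(S-i)\big].
\end{align*}
For $F=q^\nu$, position $i$ contributes $Y_i(S)F(S)$, so $TF=ZF$. In $T(ZF)(S)$, the values $Z(S+i)\ge Z(S)$ have positive coefficients and the values $Z(S-i)\le Z(S)$ have negative ones. Therefore $T(ZF)\ge Z\cdot TF=Z^2F$, and for every real $t$
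\[
(T-t)^2F\ge(Z-t)^2F\ge0 .
\]
Averaging over the sets of each size turns $T$ into $\T$. Summing over the codes, we obtain
\begin{equation}\label{eq:key}
\big((\T-t)^2B\big)_e\ge0,\qquad 0\le e\le n.
\end{equation}
We also see that $\tau_e$ is the mean of $Z$ under the distribution $\mu_e$ that picks a code and a set $S$ of size $e$ with probability proportional to the weight of the code times $F(S)$. In particular $0\le\tau_e\le n$. For the trivial code $Z\equiv t$, so $\T K_t=tK_t$.

\subsubsection{A comparison principle}
Let $t\in\{0,\dots,n\}$ and $0\le i\le j<n$. We claim that, if a real sequence $u$ satisfies $((\T-t)(uK_t))_e\ge0$ for all $i<e\le j$, then
\begin{equation}\label{eq:comp}
\max\{u_j,u_{j+1}\}\ge\min\{u_i,u_{i+1}\}.
\end{equation}
For $0<e<n$, put $x_e=(n-e)K_t(e+1)$ and $y_e=qeK_t(e-1)$, both positive. Since $\T K_t=tK_t$, the hypothesis reads
\[
x_e(u_{e+1}-u_e)+y_e(u_e-u_{e-1})\ge0,
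\]
and we have
\begin{equation}\label{eq:xy}
x_e-y_e=\big[(q-1)t+n-(q+1)e\big]K_t(e).
\end{equation}
If $x_e\ge y_e$, then $u_{e+1}$ is at least a convex combination of $u_{e-1}$ and $u_e$, so
\[
\min\{u_e,u_{e+1}\}\ge\min\{u_{e-1},u_e\}.
\]
If $x_e<y_e$, then $u_{e-1}$ is at most a convex combination of $u_e$ and $u_{e+1}$, so
\[
\max\{u_e,u_{e+1}\}\ge\max\{u_{e-1},u_e\}.
\]
By \eqref{eq:xy}, all indices of the first kind precede those of the second. Chaining the inequalities proves \eqref{eq:comp}.

\subsubsection{Proof of (a)}
We first show that
\begin{equation}\label{eq:onestep}
\tau_{e+1}\ge\tau_e-1 .
\end{equation}
Split $Z=Z_0+Z_1$, where $Z_0$ sums over $i\notin S$ and $Z_1$ over $i\in S$.

Draw a code and a set $S'$ from $\mu_{e+1}$, and delete a uniform element to get $S$. The resulting law has a density with respect to $\mu_e$ proportional to $n-e+(q-1)Z_0(S)$. This increases with $Z_0$, so $\E Z_0(S)\ge\E_{\mu_e}Z_0$. Since $Z_0(S')\ge Z_0(S)-1$, we get $\E_{\mu_{e+1}}Z_0\ge\E_{\mu_e}Z_0-1$.

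Now draw a code and a set $S$ from $\mu_e$, and add a uniform new element to get $S'$. The density with respect to $\mu_{e+1}$ is proportional to $e+1-(1-1/q)Z_1(S')$. This decreases with $Z_1$, so $\E Z_1(S')\le\E_{\mu_{e+1}}Z_1$. Since $Z_1(S')\ge Z_1(S)$, we get $\E_{\mu_{e+1}}Z_1\ge\E_{\mu_e}Z_1$. Adding the two estimates gives \eqref{eq:onestep}.

The losses in \eqref{eq:onestep} do not accumulate:
\begin{equation}\label{eq:mono}
\tau_{e'}\ge\lfloor\tau_e\rfloor-2\qquad\text{for all }e'>e .
\end{equation}
Indeed, let $t=\lfloor\tau_e\rfloor-1$, which we may assume nonnegative, and let $u=(\tau-t)B/K_t$. Then $uK_t=(\T-t)B$, so \eqref{eq:key} allows us to apply \eqref{eq:comp}. By \eqref{eq:onestep}, $u_e$ and $u_{e+1}$ are nonnegative. Hence $\max\{\tau_{e'-1},\tau_{e'}\}\ge t$, and \eqref{eq:onestep} gives $\tau_{e'}\ge t-1$.

Next fix $e_0$ and put $t=\lfloor\tau_{e_0}\rfloor$. We claim that
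\begin{equation}\label{eq:support}
\frac{B_e}{K_t(e)}\ge q^{-5}\frac{B_{e_0}}{K_t(e_0)},\qquad 0\le e\le n.
\end{equation}
By \eqref{eq:lip}, consecutive terms of any sequence $u=B/K_s$ differ by a factor of at most $q$.

\emph{Case 1: $e>e_0$.} Take $s=\max\{t-2,0\}$. By \eqref{eq:mono}, $(\T-s)B\ge0$ at all indices after $e_0$. Then \eqref{eq:comp} gives $\max\{u_{e-1},u_e\}\ge\min\{u_{e_0},u_{e_0+1}\}$.

\emph{Case 2: $e<e_0$.} Take $s=\min\{t+3,n\}$. By \eqref{eq:mono}, $(\T-s)B\le0$ at all indices before $e_0$. Applying \eqref{eq:comp} to $-u$ gives $\max\{u_e,u_{e+1}\}\ge\min\{u_{e_0-1},u_{e_0}\}$.

In both cases $u_e\ge q^{-2}u_{e_0}$. By Lemma~\ref{lem:ratio}, $K_s/K_t$ varies by a factor of at most $q^3$, and \eqref{eq:support} follows.

For an ensemble, set $a_t=\lceil\max_e\log_q(K_t(e)/B_e)\rceil$. Since $B_e\ge B_0=1$, these integers are nonnegative and $a_0=0$. They satisfy $M_e\le B_e$ by construction, and \eqref{eq:support} gives $M_{e_0}\ge q^{-6}B_{e_0}$ for every $e_0$.

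\subsubsection{Proof of (b)}
We first thin out the maximum in \eqref{eq:M}. For each curve $f=q^{-a_t}K_t$ that attains this maximum somewhere, consider the set $\{e:f(e)>M_e/2\}$. By Lemma~\ref{lem:ratio} it is an intersection of intervals, hence an interval. These intervals cover $\{0,\dots,n\}$. Choose a minimal subcover $I_1,\dots,I_k$, numbered from left to right. Let $f_i=q^{-a_{t_i}}K_{t_i}$ be the corresponding curves, and choose $c_i\in I_i$ with $f_i(c_i)=M_{c_i}$.

By minimality, $I_i\cap I_{i+2}=\emptyset$, and each $I_i$ has a point that lies in no other interval of the subcover. The ratio $f_{i+1}/f_i$ is below $1$ at such a point of $I_i$ and above $1$ at such a point of $I_{i+1}$. Lemma~\ref{lem:ratio} then gives $t_i<t_{i+1}$ and $a_{t_i}<a_{t_{i+1}}$. Also $a_{t_1}=0$, because $0\in I_1$ and $M_0=1$.

Fix $e$. If $c_i\ge e$, then $c_{i+2}>e$ and
\[
\frac{f_{i+2}(e)}{f_i(e)}\le\frac{f_{i+2}(c_i)}{f_i(c_i)}\le\frac12 .
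\]
Likewise, if $c_i<e$, then $c_{i-2}<e$ and $f_{i-2}(e)\le f_i(e)/2$. Split the indices by parity and by whether $c_i\ge e$. Each of the four classes contributes at most $2M_e$, so $\sum_if_i(e)\le8M_e$.

With $t_0=0$, take the staircase ensemble with $m_j=a_{t_i}$ for $t_{i-1}<j\le t_i$ and $m_j=\infty$ for $j>t_k$. By \eqref{eq:stairB} and $a_{t_1}=0$, it has $B_e\le\sum_if_i(e)\le8M_e$. Each of its codes satisfies $\nu(S)\ge|S\cap[t_i]|-a_{t_i}$ for all $i$, and so has mean list size at least $\max_if_i(e)\ge M_e/2$. Finally, the ensemble average of $\sum_eB_e/M_e$ is at most $8(n+1)$, so some code meets this bound.
\end{IEEEproof}

\begin{remark}
The inequalities \eqref{eq:key} are linear in the weight distribution. Averaging them over a binomially distributed $e$ gives back the convexity recalled in the introduction. The point of \eqref{eq:key} is that it holds for each $e$ separately.
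\end{remark}

\begin{remark}
The proof of (a) uses only that $\nu$ is the nullity function of a matroid and that $q>1$. It therefore applies to the averages of $Q^{\nu(S)}$ for every real $Q>1$, with $Q$ in place of $q$ throughout, and so to all positive moments of the list size. For $0<Q\le1$, the same averages for a single matroid are known to be log-concave in $e$ \cite{BH}.
\end{remark}

The next lemma gives the asymptotics of staircase ensembles. For $0\le\omega\le\lambda$, let
\[
\beta_\lambda(\omega)=\lambda H_b(\omega/\lambda)+\omega\log(q-1).
\]

\begin{lemma}\label{lem:stair}
Let $\alpha:[0,1]\to[0,\infty)$ be continuous and non-decreasing. The staircase ensembles with $m_j=\lceil n\alpha(j/n)/\log q\rceil$ are precoded ensembles and have a spectral shape. They satisfy
\begin{align}
G(\omega)&=\max_{\omega\le\lambda\le1}\big[\beta_\lambda(\omega)-\alpha(\lambda)\big],\label{eq:Gstair}\\
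-\g(\delta)&=\max_{0\le\lambda\le1}\big[\phi_\lambda(\delta)-\alpha(\lambda)\big].\label{eq:gstair}
\end{align}
\end{lemma}
\begin{IEEEproof}
The first $m_1$ rows of the parity-check matrix are uniform. The other rows vanish in column $1$, so they define a code with a word of weight one. Let $\Gamma$ be an injective encoder of that code. The first $m_1$ rows induce independent uniform checks on its input, as Definition~\ref{def:pre} requires.

Formula \eqref{eq:Gstair} follows from \eqref{eq:stairA}, \eqref{eq:binom} and $\binom{j-1}{w-1}=\frac wj\binom jw$. The convergence is uniform because the bracket is uniformly continuous. Next, apply \eqref{eq:B} to the trivial code, which has $\binom tw(q-1)^w$ words of weight $w$. By Lemma~\ref{lem:phi},
\[
\phi_\lambda(\delta)=\max_{\omega\le\min\{\lambda,\delta\}}\Big[\beta_\lambda(\omega)-H_b(\omega)+\delta H_b\Big(\frac\omega\delta\Big)\Big].
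\]
Substituting \eqref{eq:Gstair} in \eqref{eq:g} and exchanging the two maxima gives \eqref{eq:gstair}.
\end{IEEEproof}

Call a Lipschitz function $b:[0,1]\to\mathbb R$ \emph{admissible} if there is a non-decreasing $\Lambda:(0,1)\to[0,1]$ such that
\begin{equation}\label{eq:adm}
\ell(\delta,b'(\delta))=\Lambda(\delta)\quad\text{for almost every }\delta.
\end{equation}
For twice continuously differentiable $b$, with $\rho=2^{b'}$, this means that $1\le\rho\le q$ and
\[
b''(\delta)\ge-\frac{(\rho-1)(q-\rho)}{\big((1-\delta)\rho^2+q\delta\big)\ln2}.
\]
By \eqref{eq:dphi}, an admissible function satisfies, for every $\lambda\in[0,1]$ and almost every $\delta$,
\begin{equation}\label{eq:sign}
\operatorname{sign}\,(b-\phi_\lambda)'(\delta)=\operatorname{sign}\,(\Lambda(\delta)-\lambda).
\end{equation}

\begin{thm}\label{thm:limit}
Let $b:[0,1]\to\mathbb R$.
\begin{enumerate}
\item[(a)] We have $b=\g^-$ for some sequence of ensembles with a spectral shape if and only if $b$ is admissible and $b(0)=0$. The same functions are exactly the pointwise limits of $\frac1n\log B_{\lfloor\delta n\rfloor}$ for sequences of single codes.
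\item[(b)] We have $b=-\g$ for some sequence of precoded ensembles with a spectral shape satisfying $G(0)<0$ if and only if $b$ is admissible and $b(0)<0$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
\emph{Necessity.} Suppose that $\frac1n\log B_{\lfloor\delta n\rfloor}\to b(\delta)$ on $[0,1]$ for positively weighted families of codes. Then $b$ is Lipschitz by \eqref{eq:lip}. Fix $\delta_0\in(0,1)$, apply \eqref{eq:support} at $e_0=\lfloor\delta_0n\rfloor$, and let $\lambda=\Lambda(\delta_0)$ be a limit point of $t/n$. Lemma~\ref{lem:phi} gives
\[
b(\delta)-b(\delta_0)\ge\phi_\lambda(\delta)-\phi_\lambda(\delta_0),\qquad 0\le\delta\le1 .
\]
If $b$ is differentiable at $\delta_0$, this forces $b'(\delta_0)=\phi_\lambda'(\delta_0)$, which is \eqref{eq:adm}. For $\delta_1<\delta_2$ it also gives
\[
\int_{\delta_1}^{\delta_2}\phi_{\Lambda(\delta_1)}'\le b(\delta_2)-b(\delta_1)\le\int_{\delta_1}^{\delta_2}\phi_{\Lambda(\delta_2)}' .
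\]
By \eqref{eq:dphi}, $\phi_\lambda'$ is strictly increasing in $\lambda$, so $\Lambda(\delta_1)\le\Lambda(\delta_2)$. Thus $b$ is admissible. Together with $B_0=1$, this proves necessity in (a).

For (b), give the image of each realization of $\Gamma$ a weight equal to its probability times $q^{-m}|\ker\Gamma|$. This weighted family has
\[
B_e=q^{-m}\E|\ker\Gamma|+\sum_{w=1}^e\A_w\frac{\binom ew}{\binom nw}.
\]
Every word in the image has $|\ker\Gamma|$ preimages. By Definition~\ref{def:pre},
\[
1\le\E|\ker\Gamma|\le q^m\sum_{w=1}^{w_n}\A_w+o(1).
\]
So the first term of $B_e$ is at most $2^{n(G(0)+o(1))}$. Since $G(0)\le-\g(\delta)$, \eqref{eq:Bg} shows that $\frac1n\log B_{\lfloor\delta n\rfloor}\to-\g(\delta)$ for $\delta>0$, and \eqref{eq:lip} extends this to $\delta=0$. Hence $-\g$ is admissible.

\emph{Sufficiency.} Let $b$ be admissible with $b(0)\le0$, and put
\[
\alpha(\lambda)=\max_{0\le\delta\le1}\big[\phi_\lambda(\delta)-b(\delta)\big].
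\]
This function is continuous and non-decreasing, and $\alpha(0)=-b(0)\ge0$. By \eqref{eq:sign}, for $\lambda=\Lambda(\delta_0)$ the maximum is attained at $\delta_0$. Therefore $b=\max_\lambda[\phi_\lambda-\alpha(\lambda)]$ on $(0,1)$, and by continuity on $[0,1]$. Lemma~\ref{lem:stair} supplies precoded ensembles with $-\g=b$ and $G(0)=b(0)$.

If $b(0)=0$, then $b\ge0$ and so $b=\g^-$. In that case Theorem~\ref{thm:finite}(b), with $a_t=\lceil n\alpha(t/n)/\log q\rceil$, and Lemma~\ref{lem:phi} supply single codes with limit $b$.
\end{IEEEproof}

\begin{remark}\label{rem:positive}
For a general ensemble, $\g^+$ measures how small $B_e-1$ is, and Theorem~\ref{thm:limit}(a) does not describe it. A code has dimension $k$ and distance greater than $e$ exactly when $B_n=q^k$ and $B_e-1=0$. A description of all sequences $B_e-1$ up to subexponential factors would therefore settle the asymptotic rate--distance problem for linear codes.
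\end{remark}

The next section applies Theorem~\ref{thm:limit} to two classes of ensembles. For the first we estimate $E_G$ from two numbers, and for the second we obtain a condition on $G$ itself.

\section{Results for Specific Ensembles}

\subsection{Ensembles with Linear Random Precoders}

In \cite{PL}, $E_G$ is found in closed form for linear random parity-check codes, while for Raptor codes it is left to numerical evaluation. A formula of the same type holds, as a sharp lower estimate, for precoded ensembles.

\begin{thm}\label{thm:EG}
Consider precoded ensembles with a spectral shape such that $\gamma=-G(0)>0$ and $\max G>0$. There is a unique $\lambda\in(0,1]$ with $\phi_\lambda(\delta^*)=\gamma$. With $\epsilon_c=\epsilon_\lambda(\delta^*)$,
\begin{align}
E_G(\epsilon)&\ge\gamma-\lambda\log(1+(q-1)\epsilon),&&0<\epsilon<\epsilon_c,\label{eq:low}\\
E_G(\epsilon)&=\KL(\delta^*,\epsilon),&&\epsilon_c\le\epsilon\le\delta^*.\label{eq:high}
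\end{align}
Every pair with $0<\delta^*<1$ and $0<\gamma\le\delta^*\log q$ occurs for precoded ensembles that attain equality in \eqref{eq:low}.
\end{thm}
\begin{IEEEproof}
We have $\g(0)>0>\g(1)$, so $0<\delta^*<1$. The function $b=-\g$ is admissible, so its slope is at most $\log q$. Hence $\phi_0(\delta^*)=0<\gamma\le\delta^*\log q=\phi_1(\delta^*)$, and $\lambda$ exists and is unique.

By \eqref{eq:sign}, $b-\phi_\lambda$ is first non-increasing and then non-decreasing. It equals $-\gamma$ at both $0$ and $\delta^*$, so $\g\ge\gamma-\phi_\lambda$ on $[0,\delta^*]$. For $\epsilon\le\delta^*$, values $\delta>\delta^*$ can be dropped from \eqref{eq:EG}. Thus
\[
E_G(\epsilon)\ge\gamma+\min_{0\le\delta\le\delta^*}\big[\KL(\delta,\epsilon)-\phi_\lambda(\delta)\big].
\]
By \eqref{eq:dphi}, the derivative of the bracket has the sign of $\epsilon_\lambda(\delta)-\epsilon$, which increases with $\delta$.

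If $\epsilon<\epsilon_c$, the minimum is attained where $\epsilon_\lambda(\delta)=\epsilon$, and \eqref{eq:phi} gives \eqref{eq:low}. Otherwise it is attained at $\delta^*$, so $E_G(\epsilon)\ge\KL(\delta^*,\epsilon)$. Taking $\delta=\delta^*$ in \eqref{eq:EG} gives the reverse inequality. Finally, equality holds throughout when $\g=\gamma-\phi_\lambda$, and this function occurs by Theorem~\ref{thm:limit}(b).
\end{IEEEproof}

For linear random parity-check codes of rate $r$ we have $\gamma=(1-r)\log q$ and $\delta^*=1-r$. Then $\lambda=1$, and the right sides of \eqref{eq:low} and \eqref{eq:high} reduce to the expression in \cite[Th.~3]{PL}.

\begin{example}
The binary Raptor ensemble of \cite[Ex.~1]{PL} has $\delta^*=0.090771$. Its spectral shape \cite{Lazaro} gives $\gamma\approx0.00383$. Numerically, $\lambda\approx0.031$ and $\epsilon_c\approx0.088$.
\end{example}

\subsection{Ensembles with a Concave Rising Branch}

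Let $0<\omega_1\le1$. Let $G_0$ be continuous and concave on $[0,\omega_1]$ and continuously differentiable on $(0,\omega_1]$, with $G_0'>0$ on $(0,\omega_1)$ and $G_0'(\omega_1)=0$. We call $G_0$ the \emph{rising branch} of a spectral shape $G$ if $G=G_0$ on $[0,\omega_1]$ and $G\le G_0(\omega_1)$ everywhere. Define
\begin{equation}\label{eq:L}
L(\omega)=\omega\Big(1+\frac{2^{G_0'(\omega)}}{q-1}\Big).
\end{equation}

\begin{thm}\label{thm:concave}
Let $G_0$ be as above. If $G_0(0)=0$, then $G_0$ is the rising branch of some sequence of ensembles if and only if $L$ is non-decreasing and at most $1$ on $(0,\omega_1]$. If $G_0(0)<0$, the same equivalence holds for precoded ensembles.
\end{thm}
\begin{IEEEproof}
Suppose that $G_0$ is such a rising branch. Then $b=-\g$ is admissible by Theorem~\ref{thm:limit}, since $G(0)=0$ implies $-\g=\g^-$. For $\omega\in(0,\omega_1)$ put
\begin{equation}\label{eq:dw}
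\delta=\omega+(1-\omega)2^{-G_0'(\omega)}.
\end{equation}
This number lies in $(\omega,1)$ and is strictly increasing in $\omega$.

For this $\delta$, the function $v\mapsto H_b(v)-\delta H_b(v/\delta)$ is increasing and strictly convex, and its slope at $\omega$ is $G_0'(\omega)$. So $\omega$ is the unique minimizer in \eqref{eq:g}. Hence $b$ is differentiable at $\delta$, with $b'(\delta)=\log\frac\delta{\delta-\omega}$. Because $\Lambda$ is monotone, \eqref{eq:adm} holds at every point where $b$ is differentiable. Therefore
\[
\Lambda(\delta)=\frac\omega{q-1}\Big(q+\frac{1-\delta}{\delta-\omega}\Big)=L(\omega),
\]
which proves necessity, the point $\omega_1$ following by continuity.

Conversely, extend $G_0$ to $[0,1]$ by the constant $G_0(\omega_1)$. The function \eqref{eq:L} remains non-decreasing. Let
\[
\alpha(\lambda)=\max_{0\le\omega\le\lambda}\big[\beta_\lambda(\omega)-G_0(\omega)\big].
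\]
This is continuous, non-decreasing and nonnegative, and the shape \eqref{eq:Gstair} satisfies $G\le G_0$. The derivative of $\beta_\lambda-G_0$ has the sign of $\lambda-L(\omega)$. For $\omega_0\in(0,\omega_1]$ and $\lambda=L(\omega_0)\in(\omega_0,1]$, the maximum is therefore attained at $\omega_0$. So $G(\omega_0)=G_0(\omega_0)$, and Lemma~\ref{lem:stair} completes the proof.
\end{IEEEproof}

Since $G_0$ is concave, necessity in Theorem~\ref{thm:concave} can also be derived from the correlation inequalities \cite{Griffiths,KS,FKG}. The next example shows that the convexity they give, even combined with Delsarte's inequalities, does not imply Theorem~\ref{thm:limit}.

\begin{example}
Let $q=2$. Let $X$ be the nonlinear code whose words have exactly one $1$ in each of $n/5$ blocks of five symbols. Its distance enumerator is $(1+4z^2)^{n/5}$, with growth rate $\frac15H_b(5\omega/2)+\omega$ along even weights. For this function,
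\[
L(\omega)=\omega+2\sqrt{\omega(0.4-\omega)},\qquad L'(0.3)=1-\tfrac2{\sqrt3}<0 .
\]
Choose $X$ with probability $2^{-0.41n}$, and otherwise choose a linear random parity-check code of rate $0.09$. The average distance distribution $\A_w$ satisfies Delsarte's inequalities. Moreover, for $0\le z\le1$,
\[
\tfrac15\log(1+4z^2)-0.41<\max\{0,\log(1+z)-0.91\}.
\]
Indeed, the left side is below $-0.003$ at $z=2^{0.91}-1$, is increasing, and grows more slowly than $\log(1+z)$. So $\frac1n\log\sum_w\A_wz^w$ has the same limit as for the linear random ensemble, and this limit is convex in $\log(1+z)$.

On the other hand, \eqref{eq:dw} sends $\omega=0.3$ to $\delta_0=0.3+0.35\sqrt3<0.91$. At $\delta_0$, the last sum in \eqref{eq:B} for $X$ has growth rate $0.411\ldots>0.41$. Near $\delta_0$, the contribution of $X$ therefore determines the growth rate $b$ of the averaged sum, and $\ell(\delta,b'(\delta))=L(\omega)$ is strictly decreasing there. No sequence of linear code ensembles has this weight distribution, even up to subexponential factors.
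\end{example}

\section{Conclusions}

The mean list sizes of linear code ensembles over the erasure channel have been characterized up to a factor that depends only on the field order, and staircase ensembles attain all of them to this accuracy. Asymptotically, the only constraint is that a normalized effective length stays in $[0,1]$ and does not decrease with the fraction of erasures. This determines the possible negative parts of $\g$. For precoded ensembles with $G(0)<0$ it determines all possible functions $\g$, and hence all possible bounds $E_G$. The positive part of $\g$ for general ensembles remains open.

\end{document}
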